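# How far can a label reach? Consistency of $p$-Laplacian learning on graphs of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semi-supervised learning with the game-theoretic $p$-Laplacian on an arbitrary graph of bounded degree, with each vertex labeled independently with probability $\beta$. We ask how far away the labels that determine a prediction can be. For $p=2$ and $p=\infty$ the answer is of order $1/\beta$. We prove that for every $2<p<\infty$ it is $\exp(\beta^{-1/2+o(1)})$, although the operator is a convex combination of those two cases. In the worst case, consistent classification of $n$ vertices takes $n/(\log\log n)^{2+o(1)}$ random labels, even when a single edge separates the classes. The upper bounds rest on a sharp inequality: on any graph with $S$ unlabeled vertices, the value of tug-of-war with noise is subadditive up to a factor $e^{C\sqrt S}$.

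## 1 Introduction

Graph-based semi-supervised learning extends a few labels to a whole data set by propagating them along the edges of a graph. One hopes that the prediction at a vertex is decided by nearby labels, so that mistakes occur only near the boundary between classes. A well-studied method propagates labels with the game-theoretic $p$-Laplacian, which interpolates between Laplace learning ($p=2$) and Lipschitz learning ($p=\infty$).

Calder and Drenska [3] used the tug-of-war interpretation of this operator to prove consistency on general graphs. They showed that mistakes are confined to a band around the class boundary, of bounded width for fixed $p>2$. They assume that every vertex has a labeled neighbor, and they pose the relaxation of this assumption as an open problem. On large graphs of bounded degree, with labels drawn at any fixed rate $\beta<1$, the assumption fails with probability tending to one.

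In this paper we ask how far a label can reach once the assumption is dropped. We measure this by the expected distance between the start and the end of the game, when one player maximizes that distance and the other minimizes it. Its worst-case value $R_p(\beta,\Delta)$, over graphs of maximum degree $\Delta$, is exactly the best constant in the consistency estimate for Lipschitz label functions. On every graph the expected distance to the nearest label is at most $1/\beta$, and $R_2$ and $R_\infty$ are indeed of this order. For every $p$ in between, every $\Delta\ge3$ and small $\beta$, we prove that

$$
\exp\big(c\beta^{-1/2}\big)\le R_p(\beta,\Delta)\le \exp\big(C\beta^{-1/2}\log^{3/2}(\Delta/\beta)\big)
$$

(Theorems 3.4 and 4.8).

We obtain a corresponding threshold for classification (Theorems 3.5 and 4.9). A label rate slightly above $(\log\log n)^{-2}$ gives consistency on all graphs of bounded degree with at most $n^{1-\varepsilon}$ edges between the classes. Below this rate, the method can misclassify almost an entire class on an unweighted graph of maximum degree three, whose two equal classes are joined by one edge. At the rate $(\log\log n)^{-3}$, for example, both Laplace learning and Lipschitz learning are consistent on the same graphs.

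### 1.1 Outline

Section 2 reviews the $p$-Laplacian and earlier work, defines the reach, and treats $p=2$ and $p=\infty$. Section 3 proves the subadditivity inequality and the upper bounds. Section 4 constructs the graphs that give the lower bounds. Section 5 lists some open problems.

## 2 Tug-of-war games and semi-supervised learning

### 2.1 The game-theoretic $p$-Laplacian

Consider a connected graph on a set $\mathcal X$ of $n$ vertices, with symmetric weights $w_{xy}\ge0$. Let $N_x=\{y:w_{xy}>0\}$ and $d_x=\sum_y w_{xy}$, and let $\operatorname{dist}(x,y)$ be the number of edges in a shortest path. For $2\le p\le\infty$, put $\alpha=1/(p-1)$ and

$$
\mathcal L_pu(x)=u(x)-\frac{\alpha}{d_x}\sum_y w_{xy}u(y)-\frac{1-\alpha}{2}\Big(\max_{N_x}u+\min_{N_x}u\Big).
$$

Given a label function $g:\mathcal X\to\mathbb R$, observed on a nonempty set $\Gamma$, $p$-Laplacian learning solves

$$
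\mathcal L_pu=0\ \text{ in }\mathcal X\setminus\Gamma,\qquad u=g\ \text{ on }\Gamma. \tag{2.1}
$$

The solution is the value of a game. With probability $\alpha$ a token takes a random walk step. Otherwise a fair coin decides which of two players moves it to a neighbor. The game ends on $\Gamma$ with payoff $g$, which one player maximizes and the other minimizes.

We will also need the equation on directed graphs. A *domain* consists of disjoint finite sets $A$ and $E$, with weights $w_{xy}\ge0$ for $x\in A$ and $y\in A\cup E$, such that every vertex of $A$ has a directed path to $E$. Loops are allowed.

**Proposition 2.1** (Comparison). *Let $2\le p<\infty$ and let $(A,E)$ be a domain. If $\mathcal L_pv\le0\le\mathcal L_pv'$ in $A$ and $v\le v'$ on $E$, then $v\le v'$. Every $f:E\to\mathbb R$ has a unique extension $Hf$ with $\mathcal L_pHf=0$ in $A$. The map $H$ is monotone, and $H(af+b)=aHf+b$ for all $a,b\in\mathbb R$.*

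*Proof.* If $v-v'$ attains its maximum at $x\in A$, then, since $\alpha>0$, it does so on all of $N_x$. Hence it attains its maximum on $E$. Existence follows from Brouwer's theorem, applied to $v\mapsto v-\mathcal L_pv$ on $[\min f,\max f]^A$. The last claim follows from $\mathcal L_p(av+b)=a\mathcal L_pv$. $\square$

The same conclusions hold for $p=\infty$ on finite connected undirected graphs [9, 15]. From now on, $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line.

### 2.2 Earlier work

Laplace learning was proposed in [19], and $p$-Laplacian regularization was studied as a remedy for its degeneracy at low label rates in [5, 17]. The game-theoretic operator comes from tug-of-war [15, 16]. It was studied on graphs in [12] and applied to learning in [2], where it is shown to be well posed with finitely many labels when $p$ exceeds the dimension. Error estimates with randomly chosen labels were proved for $p=2$ in [4]. The learning guarantees in [2, 4, 17] concern random geometric graphs. The closest work to ours is [3], which treats general graphs under the labeled neighbor assumption.

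The main obstacle for $p\ne2$ is that $H$ is not subadditive. In the half-plane, finitely many sets of $p$-harmonic measure zero can cover the boundary [10]. Related phenomena for nonlinear averages on directed trees are studied in [1, 7]. We determine how large this failure can be on a graph of a given size. Our example is a quadratic-size, undirected version of the mechanism found on trees.

We borrow several further ideas. The proof of Theorem 3.2 is a contact set argument of Aleksandrov–Bakelman–Pucci type; see [8] for discrete versions. The planar region in that proof is a thickened amoeba of a line; see [14] for areas of amoebas. The drift produced by mixing two games in Section 4.1 is analogous to Parrondo's paradox [6]. Protecting a bit by layers of faulty majority gates goes back to von Neumann [13], and Lemma 4.6 is a bounded-degree variant of the broadcasting argument of Makur, Mossel and Polyanskiy [11].

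### 2.3 The reach of the labels

We make the following assumptions.

- **(B1)** Each vertex belongs to $\Gamma$ independently with probability $\beta\in(0,1)$.
- **(B2)** Each vertex has at most $\Delta$ neighbors, where $\Delta\ge3$.

**Definition 2.2.** The *reach* $r(x)$ is the value at $x$ of the solution of (2.1) with $g=\operatorname{dist}(x,\cdot)$. We set $r(x)=0$ if $\Gamma=\varnothing$. Under (B1), $R_p(\beta,\Delta)$ is the supremum of $\mathbb E\,r(x)$ over all weighted graphs satisfying (B2) and all their vertices.

Suppose that $g$ changes by at most $\zeta$ across each edge. Comparison with the data $g(x)\pm\zeta\operatorname{dist}(x,\cdot)$ gives

$$
|u(x)-g(x)|\le\zeta\,r(x), \tag{2.2}
$$

with equality for $g=\zeta\operatorname{dist}(x,\cdot)$. Similarly, if $g$ takes values in $\{0,1\}$ and $x$ is at distance at least $m$ from the other class, then

$$
|u(x)-g(x)|\le r(x)/m. \tag{2.3}
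$$

**Proposition 2.3.** *For every $\Delta$,*

$$
R_2(\beta,\Delta)=\frac{1-\beta}{\beta},\qquad \frac{1-\beta}{\beta}\le R_\infty(\beta,\Delta)\le\frac{2(1-\beta)}{\beta}.
$$

*Proof.* At an endpoint of a path we have $r(x)=\operatorname{dist}(x,\Gamma)$. Long paths therefore give both lower bounds.

For $p=2$, $r(x)$ is the expected distance from $x$ to the first label hit by a random walk that is independent of $\Gamma$. If this distance is at least $j$, the first $j$ distinct vertices visited are unlabeled. Hence $\mathbb E\,r(x)\le\sum_{j\ge1}(1-\beta)^j$.

For $p=\infty$, the largest upward and downward increments of $u$ agree at each unlabeled vertex. So if $u$ is nonconstant, an edge with the largest increment extends to a path between two labels along which all increments are equal. For $g=\operatorname{dist}(x,\cdot)$ this increment is at most one, and thus $r(x)\le2\operatorname{dist}(x,\Gamma)$. Finally, $\mathbb P(j\le\operatorname{dist}(x,\Gamma)<\infty)\le(1-\beta)^j$. $\square$

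Unless stated otherwise, $2<p<\infty$ in the rest of the paper.

## 3 Consistency results on general graphs

A player who pulls directly toward a label at distance $1/\beta$ is only guaranteed a success probability of $e^{-C/\beta}$. We show that some label can usually be reached with a much larger probability.

### 3.1 The subadditivity inequality

A sum of three solutions can have a local minimum, but only if their oscillations are balanced. Put $D=2/(1-\alpha)$.

**Lemma 3.1.** *Let $\mathcal L_pu_i(x)=0$ for $i=1,2,3$. Suppose that $v=u_1+u_2+u_3$ satisfies $v\ge v(x)$ on $N_x$, with strict inequality somewhere. Then the numbers $o_i=\max_{N_x}u_i-\min_{N_x}u_i$ are positive, and*

$$
|o_i-o_j|\le D\,o_l\qquad\text{whenever }\{i,j,l\}=\{1,2,3\}.
$$

*Proof.* We may assume $u_i(x)=0$. Then $\min_{N_x}u_3\le0$, so $u_3\le o_3$ on $N_x$. Hence

$$
u_1+o_3\ge-u_2\quad\text{on }N_x,
$$

with strict inequality somewhere. Let $e_0$, $e_+$ and $e_-$ be the amounts by which the weighted mean, the maximum and the minimum of the left side exceed those of the right side. Then $e_0>0$ and $e_\pm\ge0$. The equations for $u_1$ and $-u_2$ give

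$$
\alpha e_0+\tfrac{1-\alpha}{2}(e_++e_-)=o_3 .
$$

Thus $o_3>0$ and $|o_1-o_2|=|e_+-e_-|\le Do_3$. The other cases are symmetric. $\square$

**Theorem 3.2.** *On every domain with $|A|\le S$, and for all $f_1,f_2\ge0$,*

$$
H(f_1+f_2)\le e^{C\sqrt S}\,(Hf_1+Hf_2).
$$

The constant is independent of the degrees and the weights. Theorem 4.4 shows that the order $\sqrt S$ is optimal.

*Proof.* Let $u_1=Hf_1$, $u_2=Hf_2$ and $u_3=-H(f_1+f_2)$, and let $o_i(x)$ be the oscillation of $u_i$ on $N_x$. Suppose that $K>1$ and that $K(u_1+u_2)+u_3$ is negative somewhere.

For each $(a,b)\in[1,K]^2$, the function $au_1+bu_2+u_3$ is nonnegative on $E$ and has a negative minimum. Following a directed path from a minimizer to $E$, we find a minimizer $x\in A$ with a neighbor that is not a minimizer. Lemma 3.1, applied to $au_1$, $bu_2$ and $u_3$, shows that all $o_i(x)$ are positive and that

$$
\Big(a\frac{o_1(x)}{o_3(x)},\,b\frac{o_2(x)}{o_3(x)}\Big)\in\mathcal A:=\big\{(s,t)\in(0,\infty)^2:\ |s-t|\le D,\ |s-1|\le Dt,\ |t-1|\le Ds\big\}.
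$$

In logarithmic coordinates, a square of side $\log K$ is therefore covered by at most $S$ translates of $\mathcal A$. This gives

$$
(\log K)^2\le S\iint_{\mathcal A}\frac{ds\,dt}{st}.
$$

It remains to show that the integral is finite. Permutations of the homogeneous coordinates $(s:t:1)$ preserve $\mathcal A$. They also preserve the measure, since in logarithmic coordinates they are linear maps of determinant $\pm1$. On the part of $\mathcal A$ where $t\le s\le1$ we have $(1-s)/D\le t\le s$. Hence

$$
\iint_{\mathcal A}\frac{ds\,dt}{st}\le6\int_{1/(D+1)}^1\log\frac{Ds}{1-s}\,\frac{ds}{s}<\infty.\qquad\square
$$

**Corollary 3.3.** *If $|A|\le S$ and $|E|\le\Delta S$, then for each $x\in A$ there is $y\in E$ with*

$$
H\mathbb 1_{\{y\}}(x)\ge\theta:=\big(2e^{C\sqrt S}\big)^{-\lceil\log_2(\Delta S)\rceil}.
$$

*Proof.* Start with $H\mathbb 1_E(x)=1$. Repeatedly split the current set into two nearly equal parts, and keep the part with the larger value at $x$. By Theorem 3.2, each split loses at most a factor $2e^{C\sqrt S}$. $\square$

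### 3.2 An upper bound on the reach

Repeated use of Corollary 3.3 produces $S$ vertices that a player can reach with probability at least $\theta$. If $S\gg1/\beta$, one of them is likely to be labeled. However, the opponent sees the labels and can steer toward regions that have none. We handle this by using new vertices at each stage of an exploration, and taking a union bound over its possible courses.

**Theorem 3.4.** *For all $\beta\in(0,1)$ and $\Delta\ge3$,*

$$
R_p(\beta,\Delta)\le\exp\big(C\beta^{-1/2}\log^{3/2}(\Delta/\beta)\big).
$$

*Proof.* Let $S=\lceil10\beta^{-1}\log(\Delta/\beta)\rceil$, so that $e^{\beta S/2}\ge4\Delta S$. Let $\theta$ be as in Corollary 3.3.

*Step 1: A construction independent of the labels.* Let $x\in Z\subset\mathcal X$ and $A_1=\{x\}$. For $i=1,\dots,S$, let $E_i$ be the set of vertices outside $Z\cup A_i$ that are adjacent to $A_i$. If $E_i=\varnothing$, we stop and call $(Z,x)$ a *dead end*.

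Otherwise, redirect to $x$ every edge that leads from $A_i$ into $Z$, keeping its weight and merging parallel edges. Since $A_i$ is connected, this makes $(A_i,E_i)$ a domain. Call its extension operator $H_i$. By a fixed rule, choose $y_i\in E_i$ with $H_i\mathbb 1_{\{y_i\}}(x)\ge\theta$, and put $A_{i+1}=A_i\cup\{y_i\}$.

If $(Z,x)$ is not a dead end, define

$$
Y(Z,x)=\{y_1,\dots,y_S\}\subset B(Z,x)=E_1\cup\dots\cup E_S .
$$

The set $B(Z,x)$ is disjoint from $Z$ and contains $N_x\setminus Z$. It has at most $\Delta S$ elements, all within distance $S$ of $x$.

*Step 2: The exploration.* Fix $x_0$, assume $\Gamma\neq\varnothing$, and let $u$ solve (2.1) with $g=\operatorname{dist}(x_0,\cdot)$. Let $P$ be the set of vertices that are labeled or have a neighbor with larger $u$. Order the vertices by increasing $u$, breaking ties first by decreasing distance to $P$ and then arbitrarily. At a vertex outside $P$, the equation forces all neighbors to share its value. Hence every unlabeled vertex has a neighbor that is later in the order.

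Put $Z_0=\{x_0\}$. Given $Z_j$, let $x_j$ be its last element in the order, and let $M_j=u(x_j)=\max_{Z_j}u$. If $x_j\in\Gamma$ or $(Z_j,x_j)$ is a dead end, stop and set $J=j$. Otherwise put $Z_{j+1}=Z_j\cup B(Z_j,x_j)$. In this case $x_j$ has a later neighbor, which lies outside $Z_j$, so

$$
x_{j+1}\in B(Z_j,x_j). \tag{3.1}
$$

The sets $Z_j$ grow strictly, so $J$ is finite. Also, $g\le jS$ on $Z_j$. We claim that

$$
M_J\le(J+1)S. \tag{3.2}
$$

This is clear if $x_J\in\Gamma$. Otherwise, move from $x_J$ to successively later neighbors until a label is reached. This path cannot return to $Z_J$, so it stays in the set $A_i$ for which $E_i=\varnothing$. It therefore ends within distance $S$ of $x_J$. Since $u$ does not decrease along the path, (3.2) follows.

*Step 3: Successful stages.* Call a stage $j<J$ *successful* if $Y(Z_j,x_j)$ contains a label. In that case let $y_i$ be the first such label, so that $A_i$ is unlabeled. Redirecting edges from $Z_j$ to $x_j$ can only increase the values of $u$ at their endpoints. Thus $\mathcal L_pu\le0$ in the domain $(A_i,E_i)$. On $E_i$ we have

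$$
u\le M_{j+1}-\big(M_{j+1}-g(y_i)\big)\mathbb 1_{\{y_i\}},
$$

and $g(y_i)\le M_{j+1}$. Comparison gives

$$
M_j\le(1-\theta)M_{j+1}+\theta g(y_i)\le(1-\theta)M_{j+1}+\theta(j+1)S .
$$

Put $e_j=M_j-(j+1)S$. Then $e_j\le(1-\theta)(e_{j+1}+S)$ at a successful stage, and $e_j\le e_{j+1}+S$ at any other stage. By (3.2), $e_J\le0$. If $\nu_m$ denotes the number of successful stages among $0,\dots,m-1$, it follows that

$$
r(x_0)=M_0\le S\sum_{m=0}^J(1-\theta)^{\nu_m}. \tag{3.3}
$$

*Step 4: A union bound.* By (3.1), the sequence $(x_0,\dots,x_{m-1})$ belongs to a deterministic family of at most $(\Delta S)^m$ sequences. Each of them determines $m$ pairwise disjoint sets $Y(Z_j,x_j)$ of size $S$, without reference to $\Gamma$. If $J\ge m$ and $\nu_m\le m/2$, then for one such sequence at least half of these sets contain no label. Hence

$$
\mathbb P(\Gamma\ne\varnothing,\ J\ge m,\ \nu_m\le m/2)\le(\Delta S)^m\,2^m\,e^{-\beta Sm/2}\le2^{-m}.
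$$

Taking expectations in (3.3), we obtain

$$
\mathbb E\,r(x_0)\le S\sum_{m\ge0}\big((1-\theta)^{m/2}+2^{-m}\big)\le4S/\theta .
$$

The definitions of $S$ and $\theta$ complete the proof. $\square$

### 3.3 Vertex classification

Now let $g$ take values in $\{0,1\}$, and predict class $1$ where $u\ge1/2$. Let $\mathrm{Err}$ be the fraction of misclassified vertices, with $\mathrm{Err}=1$ if $\Gamma=\varnothing$.

**Theorem 3.5.** *Fix $\Delta$ and $\varepsilon>0$. Consider graphs with $n\to\infty$ vertices that satisfy (B1) and (B2) and have at most $n^{1-\varepsilon}$ edges between the classes. Then $\mathbb E\,\mathrm{Err}\to0$, provided that*

$$
\beta\ge C\,\frac{(\log\log\log n)^3}{(\log\log n)^2}.
$$

*For $p=2$ and $p=\infty$, it suffices that $\beta\log n\to\infty$.*

*Proof.* At most $2n^{1-\varepsilon}\Delta^m$ vertices lie within distance $m$ of the other class. For the remaining vertices we use (2.3) and Markov's inequality. This gives

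$$
\mathbb E\,\mathrm{Err}\le2n^{-\varepsilon}\Delta^m+\frac{2R_p(\beta,\Delta)}{m}+e^{-\beta n}.
$$

Take $m=\lfloor\frac\varepsilon2\log_\Delta n\rfloor$. If $C$ is large enough, Theorem 3.4 gives $R_p\le\sqrt{\log n}$ for large $n$. For $p\in\{2,\infty\}$, Proposition 2.3 gives $R_p=o(\log n)$. $\square$

## 4 Graphs on which labels reach far

We construct unweighted graphs of maximum degree three. At a vertex of degree two, the equation $\mathcal L_pu=0$ says that $u$ is the average of its neighbors. At a vertex of degree three, it says that $u$ is the following function of the neighboring values:

$$
F=q(\max+\min)+(1-2q)\operatorname{median},\qquad q=\tfrac12-\tfrac\alpha6\in\big(\tfrac13,\tfrac12\big).
$$

The function $F$ is monotone, commutes with affine maps of the values, and is $1$-Lipschitz in the supremum norm.

### 4.1 One-way edges

Suppose that $u$ drops by $I$ along one edge into a vertex, and by $J_1\ge J_2\ge0$ along two edges out of it. Then the equation reads

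$$
I=J_1+\mu J_2,\qquad \mu=\frac{1-2q}{q}\in(0,1). \tag{4.1}
$$

The same rule holds with "into" and "out of" exchanged.

A *bridge* has five vertices $x_1,\dots,x_5$, an input edge at $x_1$, an output edge at $x_5$, and the six internal edges listed below. Give its vertices the values $6+7\mu$, $4+5\mu$, $3+3\mu$, $2+3\mu$ and $0$, respectively.

| edge | $x_1x_2$ | $x_1x_3$ | $x_2x_4$ | $x_3x_4$ | $x_3x_5$ | $x_4x_5$ |
|---|---|---|---|---|---|---|
| drop | $2+2\mu$ | $3+4\mu$ | $2+2\mu$ | $1$ | $3+3\mu$ | $2+3\mu$ |

The equation holds at $x_2$, $x_3$ and $x_4$. By (4.1), it holds at $x_1$ and $x_5$ when the input drop is $3+6\mu+2\mu^2$ and the output drop is $3+5\mu+3\mu^2$. The input drop exceeds the output drop by $\mu(1-\mu)$, so

$$
\rho:=\frac{3+5\mu+3\mu^2}{3+6\mu+2\mu^2}<1 .
$$

This asymmetry disappears exactly at $p=2$ and $p=\infty$, where $\mu=1$ and $\mu=0$.

A *diode* of order $\ell$ is a graph with two terminals $s$ and $t$. It consists of a path of $\ell$ edges from $s$, followed by $\ell$ bridges in series. The last edge of the path is the input edge of the first bridge, each output edge is the next input edge, and the last output edge ends at $t$.

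Scaling the values above gives a solution at all interior vertices, with drop $1$ on each edge of the path and drop $\rho^\ell$ on the last edge. Let $1/\kappa\ge\ell$ be its total drop. By uniqueness, every solution $h$ in the interior of the diode is an affine image of this one. Hence the neighbors $s'$ and $t'$ of the terminals satisfy

$$
h(s')-h(s)=\kappa\big(h(t)-h(s)\big),\qquad h(t')-h(t)=\kappa\rho^\ell\big(h(s)-h(t)\big). \tag{4.2}
$$

A *circuit* is a finite directed graph without loops whose nodes are of three kinds:

- a *relay* has one outgoing arc and at most two incoming arcs;
- a *switch* has three outgoing arcs and one incoming arc;
- a *sink* has one incoming arc and no outgoing arc.

We realize a circuit as an undirected graph of maximum degree three. Each relay or sink becomes one vertex. Each switch becomes two adjacent vertices $x$ and $x'$, where $x$ carries two outgoing arcs and $x'$ carries the other two arcs. Each arc becomes a diode of order $\ell$, with $s$ at its tail and $t$ at its head.

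For a node $z$, let $\Omega_z$ consist of its vertices and the interior vertices of its incident diodes. Write $z'\sim z$ if an arc joins the two nodes in either direction. For a function $v$ on vertices, let $\bar v(z)$ be its maximum over the one or two vertices of $z$. For a function $\psi$ on nodes, let $F_z(\psi)$ be its value at the successor of $z$ if $z$ is a relay, and $F$ of its values at the three successors if $z$ is a switch.

**Lemma 4.1.** *Let $z$ be a relay or a switch. If $v\ge0$ everywhere and $\mathcal L_pv\le0$ in $\Omega_z$, then*

$$
\bar v(z)\le F_z(\bar v)+\frac C\ell\max_{z'\sim z}\bar v(z').
$$

*Proof.* Let $h$ be the solution in $\Omega_z$ that equals $v$ at the far terminals of the diodes. Then $v\le h$. If the maximum in the statement is zero, then $h=0$. Otherwise we scale the maximum to one, so that $0\le h\le1$. By (4.2), the increment of $h$ from $z$ into any incoming diode has absolute value at most $\kappa\rho^\ell$. Note that $\rho^\ell\le C/\ell$.

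Let $z$ be a relay with vertex $x$, and let $a$ be the value at the far end of its outgoing diode. The equation at $x$ says that a convex combination of the increments vanishes, and all its coefficients are at least $\alpha/3$. The outgoing increment is $\kappa(a-h(x))$. Hence $|a-h(x)|\le3\rho^\ell/\alpha$, which proves the claim.

Let $z$ be a switch. Let $a_1,a_2$ be the far values of the outgoing diodes at $x$, and $a_3$ that of the outgoing diode at $x'$. We have $|F(b,b',0)|\ge\frac\alpha3|b+b'|$ for all real $b,b'$. So the equation at $x'$ gives

$$
\Big|\frac{h(x')-h(x)}{\kappa}-\big(a_3-h(x')\big)\Big|\le\frac{3\rho^\ell}{\alpha}.
$$

In particular, $|h(x')-h(x)|\le C\kappa\le C/\ell$. The equation at $x$, divided by $\kappa$, now reads

$$
F\big(a_1-h(x),\ a_2-h(x),\ a_3-h(x)+O(1/\ell)\big)=0 .
$$

Thus both $h(x)$ and $h(x')$ are within $C/\ell$ of $F(a_1,a_2,a_3)$, which is at most $F_z(\bar v)$. $\square$

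Since $q>1/3$, we can fix a small $\lambda>0$ and define $\tau\in(0,1)$ by

$$
\tau^4=F(e^{-2\lambda},e^\lambda,e^\lambda)=qe^{-2\lambda}+(1-q)e^\lambda<1. \tag{4.3}
$$

Put $C_0=e^{2\lambda}\tau^{-3}$. Fix $\ell$ so large that $CC_0/\ell<1-\tau$, where $C$ is the constant in Lemma 4.1. All these choices depend only on $p$.

Let $U$ be a set of relays and switches, and let $\partial U$ be the set of other nodes adjacent to $U$. A positive function $\psi$ on $U\cup\partial U$ is a *barrier* on $U$ if

$$
F_z(\psi)\le\tau\psi(z)\quad\text{and}\quad\psi(z')\le C_0\psi(z)\qquad\text{for all }z\in U,\ z'\sim z .
$$

**Lemma 4.2.** *Let $\psi$ be a barrier on $U$, and let $v\ge0$ satisfy $\mathcal L_pv\le0$ in $\Omega_z$ for all $z\in U$. If $\bar v\le\psi$ on $\partial U$, then $\bar v\le\psi$ on $U$.*

*Proof.* Otherwise $\bar v/\psi$ attains a maximum $M>1$ at some $z\in U$. Lemma 4.1 then gives $M\le M(\tau+CC_0/\ell)<M$. $\square$

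**Remark 4.3.** Some degree bound is necessary in Theorem 3.4, in contrast with Proposition 2.3. Take a diode with $m$ bridges and shorten its initial path to one edge. Its total drop is bounded by a geometric series, so $\kappa\ge c$ for all $m$. Join $\Delta$ copies at their initial terminal $x$. As $\Delta\to\infty$, with probability tending to $1-\beta$, the vertex $x$ is unlabeled and some copy is labeled only at its far terminal. On this event (4.2) gives $r(x)\ge\frac{1-\alpha}2\kappa m$. Hence $\sup_\Delta R_p(\beta,\Delta)=\infty$.

### 4.2 Majority gates

Let $\Lambda$ be the planar lattice generated by

$$
\xi_1=(-2,1,1),\qquad\xi_2=(1,-2,1),\qquad\xi_3=(1,1,-2).
$$

For an integer $k\ge1$, let $\Lambda_k=\{s\in\Lambda:\max_is_i<k\}$. The coordinates of a point of $\Lambda_k$ sum to zero and lie in $(-2k,k)$, so $|\Lambda_k|\le9k^2$.

We define a part of a circuit, called the *triangle*. At each site $s\in\Lambda_k$, place a directed path of three relays leading into a switch $\sigma_s$. These relays can accept four more incoming arcs. For $i=1,2,3$, send an arc from $\sigma_s$ to a relay at the site $s'=s+\xi_i$, provided that $s'\in\Lambda_k$. If $s'\notin\Lambda_k$, then $s'_j=k$ for some $j$. We take the least such $j$ and call the arc an *exit of type $j$* with *target* $s'$. Its head will be specified later. Exits start only at sites with a coordinate equal to $k-1$, so there are at most $27k$ of them.

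For $i\in\{1,2,3\}$, let $\varphi_i(s)=e^{\lambda(s_i-k)}$ and define

$$
\psi_i=\begin{cases}
\varphi_i(s)&\text{at }\sigma_s,\\
\tau^{-m}\varphi_i(s)&\text{at a relay that is }m\text{ arcs before the next switch }\sigma_s,\\
\varphi_i(s')&\text{at the head of an exit with target }s'.
\end{cases} \tag{4.4}
$$

This is a barrier on the triangle. Indeed, at a relay we have $F_z(\psi_i)=\tau\psi_i(z)$. The successors of $\sigma_s$ have values at most $\tau^{-3}\varphi_i(s+\xi_j)$, for $j=1,2,3$. So (4.3) gives $F_{\sigma_s}(\psi_i)\le\tau\varphi_i(s)$. Values at adjacent nodes differ by a factor of at most $C_0$. Note also that $\psi_i=1$ at the heads of the exits of type $i$.

**Theorem 4.4.** *For all large $S$ there are an unweighted graph of maximum degree three with at most $S$ unlabeled vertices, a partition $\Gamma=\Gamma_1\cup\Gamma_2\cup\Gamma_3$, and a vertex $x$ such that*

$$
H\mathbb 1_{\Gamma_i}(x)\le e^{-c\sqrt S}\qquad\text{for }i=1,2,3.
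$$

*In particular, Theorem 3.2 is sharp up to the value of $C$.*

*Proof.* End each exit of the triangle at its own sink, and let $\Gamma_i$ consist of the sinks of type $i$. Keep the component containing $\sigma_0$, which has at most $Ck^2$ vertices. Lemma 4.2, with the barrier $\psi_i$, gives $H\mathbb 1_{\Gamma_i}\le e^{-\lambda k}$ at $\sigma_0$. Take $k=\lfloor c\sqrt S\rfloor$. The last claim follows because $H(\mathbb 1_{\Gamma_1}+\mathbb 1_{\Gamma_2})=1-H\mathbb 1_{\Gamma_3}$. $\square$

Thus a player can almost certainly avoid any one type of exit, and the triangle computes an approximate majority. To pass its value on, we attach a complete binary tree of relays of depth $\lceil\log_2(54k)\rceil$, directed toward its root. The root sends its arc to a relay at the site $0$. The leaves of the tree are called *ports*.

Into each port we lead a *wire*, which is a directed path of $L=\lceil\lambda k/\log(1/\tau)\rceil$ further relays. The first relay of a wire is its *tip*. The triangle, the tree and the wires together form a *gate*. We count the interior of each diode as part of the gate that contains its tail. A gate then has between $ck^2$ and $Ck^2$ vertices.

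### 4.3 Broadcasting a label

Arrange gates in layers $t=0,\dots,T$, with $2^t$ gates in layer $t$. For each $t\ge1$, choose three two-to-one maps $\pi_1,\pi_2,\pi_3$ from layer $t$ to layer $t-1$. We call $\pi_j(Q)$ a *parent* of $Q$. Each exit of type $j$ of $Q$ ends at the tip of its own wire in $\pi_j(Q)$. A gate receives at most $54k$ exits, so there are enough wires.

The gate in layer $0$, called the *source*, has no triangle. Its root instead sends an arc to the first node of a directed path $z_1\to\dots\to z_N$, made of relays and a final sink.

Class $0$ consists of all the gates. Class $1$ consists of this path and its diodes. We choose $N$, and attach an ordinary path of bounded length at $z_N$, so that the classes have equal size. Each class is connected, and exactly one edge joins them. The total number $n$ of vertices does not depend on the maps $\pi_j$, and

$$
ck^22^T\le n\le Ck^22^T,\qquad N\ge cn .
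$$

Let $g$ be the indicator of class $1$, and let $u$ solve (2.1). Call the source *good* if it contains no label and some $z_j$ is labeled. Call any other gate $Q$ *good* if it contains no label and $\pi_j(Q)$ is good for at least two indices $j$.

**Lemma 4.5.** *If $k\ge C$, then $u\ge1-(t+1)e^{-\lambda k/2}$ at the ports of every good gate in layer $t$.*

*Proof.* We first give the inductive step. Let $Q$ be a good gate in layer $t\ge1$. Choose $i$ such that $\pi_j(Q)$ is good for both $j\neq i$. Put

$$
v=\max\{1-te^{-\lambda k/2}-u,\,0\}.
$$

Then $0\le v\le1$, and $\mathcal L_pv\le0$ at unlabeled vertices. By induction, $v$ vanishes at the ports of the good parents.

Let $U$ consist of the nodes of $Q$ other than its tips, together with the wires that receive its exits of types $j\ne i$. For $z\in U$, the set $\Omega_z$ contains no label. Formula (4.4) defines $\psi_i$ on all of $Q$, including its tree and wires, and at the heads of its exits. On a wire of $U$ that receives an exit with target $s'$, put $\psi_i=\tau^m\varphi_i(s')$ at the node $m$ arcs after the tip, up to and including the port. This is a barrier on $U$.

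The set $\partial U$ has three parts.

- At the tips of $Q$, we have $\psi_i\ge\tau^{-L}e^{-\lambda k}\ge1$.
- At the heads of the exits of type $i$, we have $\psi_i=1$.
- At the ports of the good parents, we have $v=0$.

Lemma 4.2 therefore applies. At each port of $Q$ it gives, for $k\ge C$,

$$
v\le\tau^{-\lceil\log_2(54k)\rceil-4}e^{-\lambda k}\le e^{-\lambda k/2}.
$$

For the base case, take $v=1-u$. It is nonnegative and vanishes at the labels of class $1$, so $\mathcal L_pv\le0$ there as well. Let $z_j$ be labeled. Let $U$ consist of $z_1,\dots,z_{j-1}$ and the nodes of the source other than its tips. Use the barrier that equals $e^{-\lambda k}$ at $z_1$ and is multiplied by $\tau$ along each arc. It is at least one at the tips, and $v(z_j)=0$. Lemma 4.2 gives the same bound at the ports. $\square$

Under (B1), the quantity

$$
\eta=C\beta k^2+e^{-c\beta n}
$$

bounds both the probability that a given gate contains a label and the probability that the source is not good. Let $b_t$ be the fraction of gates in layer $t$ that are not good.

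**Lemma 4.6.** *There is a deterministic choice of the maps $\pi_j$ for which $\mathbb E\max_tb_t\le C\eta^{1/4}$.*

*Proof.* Choose all the maps uniformly at random, independently of each other and of $\Gamma$. Put $\zeta=\eta^{1/4}$. We may assume that $\eta$ is small, so that $\eta+3\zeta^2\le\zeta/2$.

Condition on the labels in class $1$, and on the labels and maps in the layers before $t$. The three parents of a gate are independent and uniform, so $b_t$ has conditional mean at most $\eta+3b_{t-1}^2$.

A uniform two-to-one map assigns gates without replacement to $2^t$ slots, two for each parent. So the joint law of the parents of two distinct gates is within $3\cdot2^{-t}$ of the product law in total variation. The conditional variance of $b_t$ is therefore at most $4\cdot2^{-t}$. If $b_{t-1}\le\zeta$, Chebyshev's inequality bounds the conditional probability that $b_t>\zeta$ by $16\cdot2^{-t}\zeta^{-2}$.

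Choose $t_0$ with $\zeta^{-3}\le2^{t_0}<2\zeta^{-3}$. All gates in layers up to $t_0$ are good with probability at least $1-2^{t_0+1}\eta\ge1-4\zeta$. Hence

$$
\mathbb P\big(\max_tb_t>\zeta\big)\le4\zeta+\sum_{t>t_0}16\cdot2^{-t}\zeta^{-2}\le20\zeta .
$$

Thus $\mathbb E\max_tb_t\le21\zeta$ on average over the maps, and some fixed choice achieves this bound. $\square$

**Lemma 4.7.** *Let $k\ge C$ and $4(T+1)\le e^{\lambda k/2}$, and choose the maps as in Lemma 4.6. Then the expected fraction of class $0$ on which $u$ is defined and $u\ge3/4$ is at least $1-C\eta^{1/4}-2^{-T}$.*

*Proof.* By Lemma 4.5, $u\ge3/4$ at all ports of good gates. Let $Q$ be a gate other than the source, and suppose that all gates within two parent–child steps of $Q$ are good.

Delete all ports from the graph, and consider a component that meets $Q$. It is either an unused wire of $Q$, or it lies in the union of a gate $Q'$ and the wires receiving its exits, where $Q'$ is $Q$ or a child of $Q$. In both cases the component is unlabeled, and all its outside neighbors are ports of good gates. By comparison, $u\ge3/4$ throughout $Q$.

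Each gate has at most three parents and six children, so at most $82$ gates lie within two steps of it. All gates have the same size, except for the source, which is smaller. The claim now follows from Lemma 4.6. $\square$

We can now prove the lower bounds.

**Theorem 4.8.** *For all $\Delta\ge3$ and $\beta\le c$, we have $R_p(\beta,\Delta)\ge\exp(c\beta^{-1/2})$.*

*Proof.* Take $k=\lfloor c_1\beta^{-1/2}\rfloor$ and $T=\lfloor e^{\lambda k/2}/4\rfloor-1$. For fixed $c_1$, we have $\beta n\to\infty$ as $\beta\to0$. So if $c_1$ and then $\beta$ are small enough, the bound in Lemma 4.7 is at least $3/4$.

Layer $T$ contains at least half of class $0$. Hence one of its vertices $x$ satisfies $u(x)\ge3/4$ with probability at least $1/2$. Edges within class $0$ join only equal or consecutive layers, so $x$ is at distance at least $T$ from class $1$. By (2.3), $\mathbb E\,r(x)\ge3T/8$. $\square$

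**Theorem 4.9.** *Let the label rates $\beta_n$ satisfy $n\beta_n\to\infty$ and $\beta_n(\log\log n)^2\to0$. Along a sequence $n\to\infty$, there are unweighted graphs on $n$ vertices, of maximum degree three, such that:*

1. *each class is connected and has $n/2$ vertices, and exactly one edge joins the classes;*
2. *the expected fraction of class $0$ that $p$-Laplacian learning misclassifies tends to one.*

*In particular, $\liminf\mathbb E\,\mathrm{Err}\ge1/2$.*

*Proof.* Let $T\to\infty$ and take $k=\lceil\frac2\lambda\log(4(T+1))\rceil$. These parameters determine $n$, and $k\le C\log\log n$. With $\beta=\beta_n$ we therefore have $\eta\to0$. Lemma 4.7 completes the proof. $\square$

## 5 Conclusions and future work

On graphs of bounded degree, $p$-Laplacian learning with random labels satisfies a consistency estimate that does not depend on the size, the weights or the geometry of the graph. For $2<p<\infty$, the best constant in this estimate is $\exp(\beta^{-1/2+o(1)})$. The exponent $1/2$ arises because a failure of subadditivity by a factor $e^k$ requires order $k^2$ vertices, while a given set of vertices is likely to be free of labels only up to size about $1/\beta$.

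We close with three open problems.

1. **The logarithmic gap.** Our upper and lower bounds on $\log R_p$ differ by a factor $\log^{3/2}(\Delta/\beta)$. It comes from the bisection in Corollary 3.3 and the union bound in Theorem 3.4. We expect the lower bound to be the true order for fixed $\Delta$.

2. **Unbounded degrees.** Remark 4.3 rules out a degree-free bound on the reach. It does not rule out a degree-free bound on the number of mistakes per cut edge in an unweighted graph.

3. **Graphs built from data.** Our examples are designed to be worst cases, and we do not claim that typical data behave this way. However, the asymmetry of Section 4.1 already appears on five vertices. It would be useful to know when such local drifts average out on sparse nearest neighbor graphs.
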